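\documentclass[twocolumn]{autart}
\usepackage{amsmath,amssymb,natbib}
\allowdisplaybreaks[4]

\begin{document}

\begin{frontmatter}

\title{Nash Equilibrium Seeking with Sleeping Players on Unknown Directed Graphs:
Polylogarithmic Energy Overhead and Its Price in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study distributed Nash equilibrium (NE) seeking in strongly monotone, Lipschitz games
when a player pays for every time slot in which its radio is on, whether it transmits or
only listens. The $N$ players share a clock and communicate without collisions over a
fixed, unknown, strongly connected directed graph. We propose a stochastic wake-up
mechanism with packets of $O(N)$ words under which the actions converge exponentially to
the exact NE after a set-up stage. With high probability, the set-up takes
$O(N\log^4N)$ slots, and each player is awake in
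$O(\log^5N+\kappa\log(\kappa/\varepsilon))$ slots before relative accuracy $\varepsilon$
is reached, where $\kappa$ is the condition number. We then prove that a polynomial delay
is unavoidable. For every $\gamma\in(0,1/3)$ there is a $\delta>0$ such that, for large
$N$, any protocol that wakes each player at most $N^{\delta}$ times needs more than
$N^{1/3-\gamma}$ slots to reach a constant accuracy with probability $2/3$ on some graph of
diameter at most $N^{\gamma}$. This holds even for quadratic games with $\kappa=2$ and
unlimited packets. Players that never sleep solve the same instances in $O(N^{\gamma})$
slots.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In a networked game, the cost of a player depends on actions that it cannot observe
directly. Distributed Nash equilibrium (NE) seeking algorithms therefore pass estimates of
the whole action profile between neighbors \citep{yehu}. When the players are sensors that
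live on harvested energy, the cost of this exchange is a central concern.

With such sensors in mind, \citet{huo} designed a stochastic event trigger for constrained
games on strongly connected directed graphs. They proved exponential convergence to the
exact NE, showed the communication savings by simulation, and left open a rigorous
tradeoff between communication and convergence. Later work added compression \citep{chen}
and privacy \citep{meng} to stochastic triggers, or reduced the bit rate \citep{ren}.

These works count what the players send. However, idle listening is a major source of
energy loss in sensor networks \citep{smac}, and an event trigger does not reduce it: a
receiver that cannot predict the next event has to stay on. If instead all players wake in
common slots, information advances one link per wake-up, and one exchange may cost $N-1$
wake-ups. We therefore charge each player for every slot in which it is awake. We ask how
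small this charge can be, and what a small charge costs in convergence time.

This measure is standard in distributed computing \citep{chang,chatterjee}, and it is well
understood on \emph{undirected} graphs. There, $O(\log N)$ awake slots suffice to build a
spanning tree \citep{barenboim}. A breadth-first tree can be built with polylogarithmic
energy in time $D\,\mathrm{polylog}\,N$, where $D$ is the diameter \citep{dani,ghaffari}, so
energy and time are nearly optimal together. These methods rely on links that work in both
directions. On a directed graph, a sender does not know who hears it, and a receiver cannot
ask it to repeat a packet. The work on unknown directed graphs that we know of bounds
messages \citep{afek} or time \citep{chrobak,radio}. We are not aware of an earlier bound on
awake slots that is $o(N)$ on all such graphs, even for spreading a single bit.

The contributions of this paper are as follows. Both concern a fixed, unknown, strongly
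connected directed graph with a common clock and no collisions.
\begin{itemize}
\item[1)] We propose a stochastic wake-up mechanism whose packets have $O(N)$ words, like
an estimate vector. For strongly monotone, Lipschitz games it converges exponentially to the
exact NE. With high probability, each player spends $O(\log^5N)$ awake slots on a set-up
that lasts $O(N\log^4N)$ slots. Each later iteration costs at most four awake slots
(Theorem~\ref{thm:upper}).
\item[2)] We prove an energy--time tradeoff for all protocols, with no restriction on
packets, computation or randomness. For each $\gamma\in(0,1/3)$ there is a $\delta>0$ such
that, for large $N$, a budget of $N^{\delta}$ awake slots per player forces a worst-case time
above $N^{1/3-\gamma}$ on graphs of diameter at most $N^{\gamma}$
(Theorem~\ref{thm:lower}). Thus the undirected results above do not extend to directed
graphs.
\end{itemize}

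Section~\ref{sec:prelim} collects preliminaries and Section~\ref{sec:form} states the
problem. Section~\ref{sec:main} presents the mechanism, its analysis and the tradeoff.
Section~\ref{sec:concl} concludes.

\emph{Notations}: $\|\cdot\|$ is the Euclidean norm and $|S|$ is the size of a set $S$.
Probability and expectation are written $\Pr$ and $\mathbb E$. An interval of slots is a
set of consecutive integers, possibly empty. A \emph{word} holds $O(\log N)$ bits or the
value of one action.

\section{Preliminaries}\label{sec:prelim}

\subsection{Game theory}
Player $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, chooses $x_i$ from a nonempty closed
interval $\mathcal X_i$. Its cost $f_i:\mathbb R^N\to\mathbb R$ is differentiable, and
convex in $x_i$. Let $\mathcal X=\prod_i\mathcal X_i$,
$F_i=\partial f_i/\partial x_i$ and $F=[F_1,\dots,F_N]^T$.

\begin{defn}
A profile $\mathbf x^*\in\mathcal X$ is an NE if, for every $i$, the action $x_i^*$
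minimizes $f_i(\cdot,\mathbf x_{-i}^*)$ over $\mathcal X_i$.
\end{defn}

\subsection{Graph theory}
A link $j\to i$ of the directed graph $\mathcal G$ on $\mathcal V$ means that $i$ can hear
$j$. We then call $j$ an in-neighbor of $i$. The diameter $D$ is the largest directed
distance between two players. An \emph{in-tree} is a tree whose links point toward its
root, and an \emph{out-tree} is a tree whose links point away from it. A strongly
connected graph has spanning trees of both kinds at every root.

\subsection{Projection operator}
Let $\mathbb P_{\mathcal X}$ be the Euclidean projection onto $\mathcal X$. It acts on each
coordinate separately. We use the following known result.

\begin{lem}\label{lem:oe}
\citep[Theorem~2.3]{kotsalis} Let $F$ be $L$-Lipschitz. Let $\mathbf x^*$ solve the
variational inequality $VI(\mathcal X,F)$ and satisfy
$F(\mathbf x)^T(\mathbf x-\mathbf x^*)\ge\mu\|\mathbf x-\mathbf x^*\|^2$ on $\mathcal X$,
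with $\mu>0$. Put $\kappa=L/\mu$ and $\lambda=\kappa/(\kappa+1)$. For
$\mathbf x^0=\mathbf x^1\in\mathcal X$, the iteration
\begin{equation}\label{eq:oe}
\mathbf x^{k+1}=\mathbb P_{\mathcal X}\Big(\mathbf x^k-
\frac{(1+\lambda)F(\mathbf x^k)-\lambda F(\mathbf x^{k-1})}{2L}\Big)
\end{equation}
satisfies, for all $k\ge1$,
\begin{equation}\label{eq:rate}
\|\mathbf x^{k+1}-\mathbf x^*\|^2\le\kappa\lambda^{k-1}\|\mathbf x^1-\mathbf x^*\|^2 .
\end{equation}
\end{lem}

\section{Problem Formulation}\label{sec:form}

\begin{assum}\label{as:game}
$F$ is $L$-Lipschitz, and there is a $\mu>0$ with
$(\mathbf x-\mathbf y)^T(F(\mathbf x)-F(\mathbf y))\ge\mu\|\mathbf x-\mathbf y\|^2$
for all $\mathbf x,\mathbf y\in\mathbb R^N$.
\end{assum}

\begin{assum}\label{as:graph}
$\mathcal G$ is fixed and strongly connected.
\end{assum}

\begin{rem}
The games of \citet{huo}, in which each $F_i$ is $l_i$-Lipschitz, satisfy
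Assumption~\ref{as:game} with $L=(\sum_il_i^2)^{1/2}$. Under this assumption the NE exists,
is unique and solves $VI(\mathcal X,F)$ \citep{facchinei}. Hence the hypotheses of
Lemma~\ref{lem:oe} hold.
\end{rem}

Time is divided into slots $1,2,\dots$, numbered by a common clock. In each slot a player is
asleep or awake. An awake player may broadcast one packet. It also receives every packet
that its in-neighbors broadcast in that slot, together with the names of the senders. A
sleeping player sends nothing, and packets sent to it are lost.

Player $i$ initially knows $i$, $N$, $f_i$, $\mathcal X_i$, $\mu$ and $L$. It knows nothing
about $\mathcal G$ beyond Assumption~\ref{as:graph}. A \emph{protocol} specifies whether the
player wakes in a slot and what it sends. These decisions are functions of the slot number,
the initial knowledge, random coins and the packets received in earlier slots. The action
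$x_i(T)$ at the end of slot $T$ may also depend on the packets received in slot $T$.

The \emph{energy} $E(T)$ is the largest number of slots in $[1,T]$ in which any one player
is awake. Our objective is to make $\|\mathbf x(T)-\mathbf x^*\|$ small while keeping both
$E(T)$ and $T$ small.

\begin{rem}\label{rem:flood}
If nobody sleeps, the players can share $\mathbf x^k$ by relaying all that they know for $D$
slots. An iteration of \eqref{eq:oe} then costs $D$ in both time and energy. If spanning
trees were given, it would cost $O(1)$ energy. The difficulty is to find such trees while
sleeping almost all the time.
\end{rem}

\section{Main Results}\label{sec:main}

We first describe the mechanism and bound its energy and time. We then prove that its
delay cannot be reduced to nearly $D$.

\subsection{Proposed Stochastic Wake-Up Mechanism}\label{sec:mech}

The set-up groups the players into teams. A team that shares a short cycle with another is
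merged with it. A team that does not may become a relay with a fixed timetable. The two
operations are repeated until one team remains. The use of relays goes back to election on
directed rings \citep{peterson}.

\begin{defn}\label{def:conf}
A \emph{configuration} is a partition of $\mathcal V$ into \emph{teams}. Each team is named
after one member, its \emph{head}, and has an in-tree and an out-tree that span the team and
are rooted at the head. For teams $P\ne Q$, we write $P\to Q$ if some link leads from a
member of $P$ to a member of $Q$. Each team is \emph{active} or \emph{passive}. Each passive
team has an integer \emph{start time} $a(P)$, with
\begin{equation}\label{eq:table}
0\le a(P)\le\omega-|P|,\qquad a(P)+|P|\le a(Q)
\end{equation}
for all passive $P$ and all links $P\to Q$ between passive teams, where $\omega=N$. Every
player knows all of these data for its own team.
\end{defn}

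We call start times that satisfy \eqref{eq:table} on a given set of links a
\emph{timetable of width $\omega$} for those links. In a configuration, the passive teams
span an acyclic graph.

A team $P$ can perform an \emph{exchange} in $2|P|$ slots. Data move level by level to the
head along the in-tree, and then back along the out-tree. Every member knows its two depths,
so it is awake in at most four slots.

The next lemma uses the binary rendezvous idea of \citet{barenboim}.

\begin{lem}\label{lem:sweep}
Given a timetable of width $\omega\le2N$, the following \emph{sweep} takes $O(N)$ slots and
$O(\log N)$ awake slots per player. First, each active team sends a message. Each passive
team hears its active in-neighbors and its in-neighbors along the timetabled links, performs
an exchange, and sends a message. Finally, each active team, having heard all its
in-neighbors, performs an exchange.
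\end{lem}

\begin{pf}
Let $j_0$ be the least integer with $2^{j_0}>\omega$. Define
\begin{align*}
\mathrm{up}(x)&=\{2^j\lceil x/2^j\rceil:0\le j\le j_0\}\cap[0,\omega],\\
\mathrm{dn}(y)&=\{2^j\lfloor y/2^j\rfloor:0\le j\le j_0\}.
\end{align*}
For integers $0\le x\le y\le\omega$, take the largest $j\le j_0$ such that $[x,y]$ contains
a multiple of $2^j$. This multiple is unique, so it belongs to
$\mathrm{up}(x)\cap\mathrm{dn}(y)$.

Use frames $0,\dots,\omega$, each made of one external slot followed by two internal slots.
The members of a passive team $P$ listen in the external slots of the frames
$\mathrm{dn}(a(P))$. They perform an exchange in the internal slots of the frames
$a(P),\dots,a(P)+|P|-1$. They all broadcast the team's message in the external slots of
$\mathrm{up}(a(P)+|P|)$. The members of an active team broadcast in frame $0$, listen in the
frames $\mathrm{dn}(\omega)$, and perform an exchange in $2N$ extra slots at the end.

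By \eqref{eq:table} and the first paragraph, each required sender and receiver share an
external slot. Packets are tagged so that all others can be ignored. \qed
\end{pf}

The \emph{length} of a walk of teams is the number of its links that leave an active team.
Let $d(P,Q)$ be the least length of a walk from $P$ to $Q$. Then $d(P,P)=0$, and $d$ obeys
the triangle inequality. Put
\[
\bar d(P,Q)=d(P,Q)+d(Q,P).
\]

A \emph{flood of radius $t$} consists of sweeps $0,1,\dots,t$, with the active teams silent
in sweep $0$. Each team keeps a table of $O(N)$ words and sends it as its message. Tables
are combined by entrywise maxima or minima, also inside an exchange, so packets have $O(N)$
words. An entry leaves at most one active team in each of the sweeps $1,\dots,t$, and it
crosses passive teams without waiting for the next sweep. Hence entries travel along exactly
the walks of length at most $t$. An entry from $P$ first reaches $Q\neq P$ in sweep $d(P,Q)$.

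In an \emph{echo of radius $t$}, each team holds a value, and each team $P$ learns the
largest value of a team $Q\ne P$ with $\bar d(P,Q)\le t$. This takes one flood of radius
$t$. Team $P$ starts an entry equal to $-\infty$, and every other team that relays this
entry raises it to at least its own value. At the end, $P$ reads the entry that has returned.

\begin{lem}\label{lem:fuse}
Suppose that some teams are colored with names of active teams, and let $R\ge1$. In $O(R)$
sweeps, each active team $C$ that has its own color can be \emph{fused} with other teams of
that color into one active team. The new team contains every team that has walks to and from
$C$, within the color, each of length at most $R$. The result is a configuration.
\end{lem}

\begin{pf}
Teams ignore packets of other colors. First, $C$ starts a flood of radius $2R$. Each other
team reached records, as its \emph{entry link}, a link of $\mathcal G$ over which the flood
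first arrived. The entry links give each reached team a walk from $C$ of length at most $2R$.

Second, the reached teams run a flood of radius $3R$ among themselves. Each team $U$ reports
its two trees and its entry link, which takes $O(|U|)$ words. Its entry also carries the
number of links between teams on the walk traveled and the first of these links. This pair
is minimized lexicographically. Call the first link that $C$ obtains for $U\ne C$ the
\emph{exit link} of $U$. If this link enters $U'\ne C$, the rest of the walk shows that $C$
also has a report from $U'$, with a smaller count. Hence the exit links lead from every
reported team to $C$.

Consider the graph on the players of $C$ and of the reported teams that is formed by their
trees, entry links and exit links. The new team is the strongly connected component of $C$
in this graph. It is a union of old teams. The head of $C$ computes its two trees and
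announces them by a flood of radius $2R$.

Let $P$ be a team as in the statement. Its walk to $C$ consists of reached teams. So every
team on the chain of entry links from $C$ to $P$ has a walk to $C$ of length at most $3R$
through reached teams, and is reported. Thus $P$ belongs to the component. The remaining
passive teams keep their start times, and \eqref{eq:table} still holds. \qed
\end{pf}

Initially, each player is an active team. Set
\begin{gather*}
K=\lceil8\ln(8N)\rceil,\qquad q=1-\tfrac1{8K},\\
\rho=\lceil8K\ln(8KN)\rceil,\qquad J=\lceil\log_2N\rceil+4 .
\end{gather*}
The set-up repeats the following \emph{phase}. Each step uses a number of sweeps that
depends only on $N$, and all random draws are independent.

\emph{Step 1 (classification).} By an echo of radius $2\rho$, each active team $P$ learns
whether another active team $Q$ has $\bar d(P,Q)\le2\rho$. If so, $P$ is \emph{social}.
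Otherwise it is \emph{isolated}.

\emph{Step 2 (selection).} All isolated teams start \emph{unfinished}. At each level
$1,\dots,K$, every unfinished team $C$ draws a priority uniformly from $\{1,\dots,2N\}$. It
also draws a radius $r_C\in\{0,\dots,\rho\}$ with $\Pr(r_C\ge j)=q^j$ for $0\le j\le\rho$.

The \emph{candidates} of an unfinished team $P$ are the unfinished teams $C$ with
$d(C,P)\le\rho$ that chose the same pivots as $P$ at all earlier levels. A candidate
\emph{covers} $P$ if $d(C,P)\le r_C$. In particular, $P$ covers itself. The \emph{pivot} of
$P$ is the covering candidate $C$ with the largest pair (priority, name). If $d(C,P)=r_C$,
then $P$ is \emph{marked}, but it continues to take part. If $C=P$, then $P$ is finished.

Each level takes one flood of radius $\rho$, in which every unfinished team announces its
priority, radius and previous pivot. After level $K$, the finished teams that were never
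marked are \emph{selected}. The \emph{key} of a selected team lists the pairs (priority,
name) of its pivots, in fixed-length binary form, and is padded with zeros to $K$ pairs.
Keys are ordered lexicographically.

\emph{Step 3 (retirement).} Each selected team $C$ is fused with all passive teams $P$ such
that $\bar d(C,P)\le1$, and becomes passive. A new timetable is computed.
Lemma~\ref{lem:retire} gives the details.

\emph{Step 4 (merging).} In the new configuration, call two distinct teams \emph{adjacent} if
$\bar d\le2\rho$. Let $\Delta$ be the distance in this undirected graph on all teams. Each
active team $C$ draws $s_C\in\{0,\dots,J\}$ with $\Pr(s_C\ge j)=2^{-j}$ for $0\le j\le J$.
Its \emph{score} at $P$ is $s_C-\Delta(C,P)$. Each team $P$ takes the color of the
highest-scoring $C$ with $\Delta(C,P)\le J+1$, if there is one, with ties broken by name.
This takes $J+1$ echoes of radius $2\rho$, each passing the best known score one step
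further. Lemma~\ref{lem:fuse} is then applied with $R=2\rho(J+1)$.

The set-up stops after the first phase that ends with a team of $N$ players. From then on,
this team shares $\mathbf x^k$ by one exchange, each player computes its own coordinate of
\eqref{eq:oe}, and the process repeats.

\subsection{Convergence and Energy Analysis}

\begin{thm}\label{thm:upper}
Suppose that Assumptions~\ref{as:game} and~\ref{as:graph} hold. In the model of
Section~\ref{sec:form}, the mechanism of Section~\ref{sec:mech} uses packets of $O(N)$ words
and has the following properties.
\begin{itemize}
\item[1)] The set-up ends almost surely. For each $c>0$, with probability at least
$1-N^{-c}$ it takes $O(N\log^4N)$ slots and $O(\log^5N)$ energy. The constants depend only
on $c$.
\item[2)] Each later iteration takes $2N$ slots and at most four awake slots per player,
and \eqref{eq:rate} holds.
\end{itemize}
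On the event in 1), the error is reduced by a factor $\varepsilon\in(0,1/2]$ with total energy
$O(\log^5N+\kappa\log(\kappa/\varepsilon))$.
\end{thm}

We analyze Steps 2--4 in turn. Step 2 combines the random radii of \citet{linial} with the
antisymmetry argument that \citet{fineman} used for parallel reachability.

\begin{lem}\label{lem:select}
Each isolated team is selected with probability at least $1/2$. If $P\ne Q$ are selected and
$d(P,Q)\le1$, then the key of $P$ is smaller than the key of $Q$.
\end{lem}

\begin{pf}
Fix a level, condition on the earlier ones, and let $P$ be unfinished. Its candidates cover
it independently, with probabilities $\pi_C=q^{d(C,P)}$. Let $Z=\sum_C\pi_C$, so that
$1\le Z\le N$. Let $Z'$ be this quantity at the next level, with $Z'=0$ if $P$ finishes.

Among $n\le N$ covering candidates, a given one has the strictly largest priority with
probability at least $1/n-1/(2N)\ge1/(2n)$. By Jensen's inequality, $C$ is the pivot with
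probability at least
\[
\frac{\pi_C}{2(1+Z)}\ge\frac{\pi_C}{4Z}.
\]
Say that $C$ \emph{removes} a candidate $U$ if $U=C$ or $d(C,U)>\rho$. If $C$ is the pivot of
$P$, such a $U$ either finishes or chooses a different pivot, so it does not contribute to
$Z'$. Of any two distinct isolated teams, at least one removes the other. Candidates are
never added, and therefore
\[
\mathbb E[Z-Z']\ge\frac1{4Z}\sum_{C\text{ removes }U}\pi_C\pi_U\ge\frac Z8 .
\]
So $P$ is unfinished after level $K$ with probability at most $N(7/8)^K\le1/8$.

Next, condition on the priorities and on the set of candidates that cover $P$. These
determine the pivot $C$. If $d(C,P)<\rho$, then $P$ is marked with conditional probability
$1-q$. The case $d(C,P)=\rho$ requires some radius to equal $\rho$, which has probability at
most $Nq^{\rho}\le1/(8K)$. Over all levels, $P$ is marked with probability at most $1/4$.
This proves the first claim.

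For the second claim, suppose that $P$ and $Q$ are unfinished and have had the same pivots
so far. Let $C$ be the next pivot of $P$. Since $P$ is not marked,
$d(C,Q)\le d(C,P)+1\le r_C$. Thus $C$ is a covering candidate of $Q$. If $Q$ chooses another
pivot, its pair is larger and the claim follows.

Otherwise both choose $C$. Here $C\ne Q$, since $C=Q$ would give
$\bar d(P,Q)\le\rho+1\le2\rho$. If $C=P$, then $P$ finishes and $Q$ finishes at a later
level, so the next pair is zero for $P$ and nonzero for $Q$. If $C\ne P$, the argument
repeats at the next level. It ends because $P$ finishes. \qed
\end{pf}

Keys have $O(\log^2N)$ bits, so they are too large to serve as start times. The next lemma
compresses them one bit at a time.

\begin{lem}\label{lem:retire}
Step 3 can be carried out in $O(\log^2N)$ sweeps and yields a configuration. It does not
increase $d$ between teams that remain active.
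\end{lem}

\begin{pf}
A passive team $P$ has $\bar d(C,P)\le1$ for at most one selected $C$, because selected teams
are isolated. By an echo of radius $1$, it learns this $C$ and takes its color. Each selected
team takes its own color. A closed walk of length $1$ through $C$ stays within this color,
so Lemma~\ref{lem:fuse} with $R=1$ fuses the whole color class.

The fused teams keep their keys and are still active for the moment. The second claim of
Lemma~\ref{lem:select} remains true for them. Indeed, an absorbed team $P$ had
$d(C,P)=1$ and $d(P,C)=0$, so a walk of length $1$ between fused teams extends to one between
the original selected teams. For the same reason, no closed walk of length $1$ now joins a
selected team and a passive team.

By a flood of radius $1$, give each passive team $Q$ the largest key of a selected team $C$
with $d(C,Q)\le1$. If there is none, give it the zero key. Let $\mathcal W$ be the set of
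selected and passive teams. Keys do not decrease along a link of $\mathcal W$ that ends in a
passive team. By the previous paragraph, and since selected keys are nonzero, they strictly
increase along a link that ends in a selected team. Append the bit $0$ to selected keys and
the bit $1$ to passive keys. The extended keys do not decrease along any link of
$\mathcal W$.

Now declare all of $\mathcal W$ passive, with $a(C)=0$ for selected $C$. Let $\mathcal E_j$ be
the set of links of $\mathcal W$ whose ends agree in the first $j$ bits. When $j$ is the full
length, $\mathcal E_j$ contains only links between old passive teams. So $a$ is a timetable
of width $N$ for it.

Suppose that $a$ is a timetable of width $N$ for $\mathcal E_j$. Add $N$ to the start time of
each team whose $j$th bit is $1$. This gives a timetable of width $2N$ for
$\mathcal E_{j-1}$. Run a sweep with it, in which messages carry keys and only links of
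$\mathcal E_{j-1}$ are used, and compute
\[
a'(Q)=\max\{a'(P)+|P|:(P\to Q)\in\mathcal E_{j-1}\},
\]
with $\max\emptyset=0$. The number $a'(Q)+|Q|$ is the total size of the teams on a path, so it
is at most $N$. Hence $a'$ is a timetable of width $N$ for $\mathcal E_{j-1}$. After
$O(\log^2N)$ sweeps we reach $\mathcal E_0$, which contains all links of $\mathcal W$.

Finally, every fused team is passive, so no walk has become longer. \qed
\end{pf}

Step 4 uses the random shifts of \citet{miller} and the margin argument of \citet{elkin}.
Random shifts were applied to round-trip distances by \citet{pachocki}.

\begin{lem}\label{lem:merge}
In Step 4, each social team is fused with another active team with probability at least
$1/16$.
\end{lem}

\begin{pf}
Let $P$ be social. By Lemma~\ref{lem:retire}, it is still adjacent to an active team $Q$.

Suppose first that the shifts are not truncated at $J$. Consider the active teams $C$ with
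$\Delta(C,P)<\infty$. Let $X_C$ be the score of $C$ at $P$, and let $M_C$ be the best score of
the others. Then $\Pr(X_C\ge M_C+3)\ge\Pr(X_C\ge M_C)/8$. The events on the left are
disjoint, and at least one event on the right occurs. So some $C$ leads at $P$ by at least $3$
with probability at least $1/8$. Truncation changes a shift with probability at most
$N2^{-J}\le1/16$. Hence, with the actual shifts, such a $C$ exists with probability at least
$1/16$.

In that case $X_C\ge s_P\ge0$, so $\Delta(C,P)\le J$. By the triangle inequality, $C$ leads by
at least $3$ at every team $U$ on a shortest $\Delta$-path from $C$ to $P$. It therefore leads
by at least $1$ at every team adjacent to such a $U$. All of these teams take color $C$.

A closed walk of length at most $2\rho$ through $U$ visits only $U$ and teams adjacent to
$U$. Thus each edge of the path, and the edge between $P$ and $Q$, is realized by such a
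closed walk within color $C$. So $P$ and $Q$ have walks to and from $C$ within the color, each
of length at most $2\rho(J+1)$. Lemma~\ref{lem:fuse} puts them in one team. \qed
\end{pf}

\begin{pf*}{PROOF of Theorem~\ref{thm:upper}.}
In one phase, the number of active teams drops by the number of selected teams. It drops
further by at least half the number of social teams that are fused with another active team.
By Lemmas~\ref{lem:select} and~\ref{lem:merge}, its conditional expectation after the phase
is at most $31/32$ of its value before.

If no active team remains, the graph of teams is both acyclic and strongly connected, so it
has a single team. Hence the set-up lasts more than $t$ phases with probability at most
$N(31/32)^t$. This is at most $N^{-c}$ for some $t=O(\log N)$. All players detect the end
together, because each knows the size of its team.

A phase has $O(K\rho+\log^2N+J\rho)=O(\log^3N)$ sweeps. Lemma~\ref{lem:sweep} now gives 1).
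The cost of an exchange and Lemma~\ref{lem:oe} give 2) and the final bound. \qed
\end{pf*}

\begin{rem}\label{rem:bfs}
Later iterations can be made faster. One slot in which everyone broadcasts tells each player
its in-neighbors. If each player attaches one of these names to its action in each
iteration, everyone knows $\mathcal G$ after $N$ iterations. The players can then switch to
shortest-path trees, on which an iteration takes at most $2D$ slots at the same energy.
\end{rem}

\subsection{Analysis of the Energy--Time Tradeoff}

The set-up above takes more than $N$ slots even when $D$ is small. We now show that some
polynomial delay is the price of low energy.

\begin{thm}\label{thm:lower}
For every $\gamma\in(0,1/3)$ there are $\delta>0$ and $N_0$ with the following property. Let
$N\ge N_0$ and $T=\lfloor N^{1/3-\gamma}\rfloor$. Take any protocol in the model of
Section~\ref{sec:form}, even with unlimited packets and shared coins. Then there are a
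strongly connected graph with $D\le N^{\gamma}$ and a quadratic game with
$\mathcal X_i=[-1,1]$, $\mu=3/4$ and $L=3/2$ for which
\[
\Pr\Big(E(T)\le N^{\delta}\text{ and }\|\mathbf x(T)-\mathbf x^*\|<\tfrac12\Big)<\tfrac23 .
\]
\end{thm}

The proof has three parts. We find a short random sequence of points that defeats any sparse
wake-up schedule. We then embed many such sequences in a graph as unique paths. Finally, we
connect copies of this graph so that the players cannot adapt their schedules cheaply.

A \emph{schedule} gives each node $t$ a finite set $S(t)$ of slots. A nonempty sequence of
nodes \emph{fits} in an interval $I$ if one can choose a slot in $S(t)\cap I$ for each of its
nodes so that the slots strictly increase. A set of integers is read in increasing order.

Fix an integer $A\ge8$. A \emph{block} of height $h$ is a set
$u=\{iA^h,\dots,(i+1)A^h-1\}$. For $h\ge1$ it splits into $A$ blocks of height $h-1$, its
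children. The \emph{load} of $u$ in $I$ is
\[
\beta(u,I)=\frac1{|u|}\sum_{t\in u}|S(t)\cap I| .
\]

For $k\ge0$, define a random set $\mathcal R(u,k)\subseteq u$ as the union of six independent
\emph{trials}. A trial draws a uniformly random chain of children
$u=u_0\supset u_1\supset\dots\supset u_h$ and takes the single point of $u_h$. If $k\ge1$, it
also takes an independent copy of $\mathcal R(v,k-1)$ for every sibling $v$ of each of
$u_1,\dots,u_h$. Induction on $k$ gives
\begin{equation}\label{eq:size}
|\mathcal R(u,k)|\le6(6A)^k2^h .
\end{equation}
By symmetry, all points of $u$ are equally likely to lie in $\mathcal R(u,k)$.

The use of all scales around a point is in the spirit of the depth-robust graphs of
\citet{erdos}, which correspond to one slot per node. The recursion in $k$ deals with many
slots per node.

\begin{lem}\label{lem:line}
Let $\theta_k=\frac12(\frac32)^k$ and $M(h,k)=(A/4)^h(2A)^{-k}$. Fix a schedule, a block $u$
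of height $h$, and an interval $I$ with $\beta(u,I)\le\theta_k$ and $|I|\le M(h,k)$. Then
$\mathcal R(u,k)$ fits in $I$ with probability at most $1/2$.
\end{lem}

\begin{pf}
We use induction on $k$. For $k=0$, at least half of the points of $u$ have no slot in $I$,
and the claim follows. Let $k\ge1$, and assume that $I$ is nonempty. Since $(7/8)^6<1/2$, it
suffices to show that one trial fails to fit with probability at least $1/8$.

Call a block $v\subseteq u$ \emph{light} if $\beta(v,I)\le2\theta_{k-1}$. For each light $v$,
fix a median slot $m_v$. The part of $I$ strictly before $m_v$ and the part strictly after
$m_v$ then each give $v$ a load of at most $\theta_{k-1}$.

Generate the trial from the top. At step $s$, draw $\mathcal R(v,k-1)$ for every child $v$ of
$u_s$. Then choose $u_{s+1}$ independently and discard the set drawn for it. Define intervals
$I=I_0\supseteq I_1\supseteq\dots\supseteq I_h$, where $I_{s+1}$ is obtained from $I_s$ by the
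following deletions for each light sibling $v$ of $u_{s+1}$.
\begin{itemize}
\item If $v$ lies to the left of $u_{s+1}$ and its set does not fit in
$I_s\cap(-\infty,m_v)$, delete all slots $\tau\le m_v$.
\item If $v$ lies to the right of $u_{s+1}$ and its set does not fit in
$I_s\cap(m_v,\infty)$, delete all slots $\tau\ge m_v$.
\end{itemize}
Suppose that the trial fits in $I$. By induction on $s$, the slots chosen for its points in
$u_s$ lie in $I_s$. Indeed, in the first case the last point in $v$ has a slot of at least
$m_v$, and the points in $u_{s+1}$ come later. The second case is symmetric. So the trial does
not fit if $I_h$ is empty.

The sequence $\beta(u_s,I)$ is a nonnegative martingale. By the maximal inequality, some $u_s$
is not light with probability at most $\theta_k/(2\theta_{k-1})=3/4$.

Let $Y_s=(A/4)^s|I_s|$ if $u_0,\dots,u_s$ are all light, and $Y_s=0$ otherwise. Condition on
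the steps before $s<h$, and suppose that $0<Y_s\le8|I|$. Then
\[
|I_s|\le8(4/A)^sM(h,k)=M(h-s-1,k-1).
\]
So the induction hypothesis applies to each light child of $u_s$, on either side of its
median.

Fix $\tau\in I_s$. For a light child $v$, let $n_v$ count the light children $v'$ that lie to
its left with $m_{v'}\ge\tau$, or to its right with $m_{v'}\le\tau$. Given $u_{s+1}=v$, each of
them deletes $\tau$ with probability at least $1/2$, independently. So $\tau$ survives with
probability at most $2^{-n_v}$.

Every light child strictly between two light children $v$ and $v''$ is counted in $n_v$ or in
$n_{v''}$. Hence at most $2j+2$ light children have $n_v\le j$, and
\[
\sum_{v\text{ light}}2^{-n_v}\le\sum_{j\ge0}2^{-j-1}(2j+2)=4 .
\]
Summing over $\tau$ and averaging over the $A$ choices of $u_{s+1}$ shows that the conditional
expectation of $Y_{s+1}$ is at most $Y_s$.

Thus $Y$, stopped when it first exceeds $8|I|$, is a nonnegative supermartingale with
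$Y_0=|I|$. It exceeds $8|I|$ with probability at most $1/8$. With probability at least
$1-3/4-1/8=1/8$, therefore, all $u_s$ are light and
\[
|I_h|\le8(4/A)^hM(h,k)\le4/A<1 .
\]
In that case $I_h$ is empty. \qed
\end{pf}

The next lemma obtains unique paths from directions in convex position, as in \citet{hesse}.

\begin{lem}\label{lem:gadget}
Let $b,h,T$ be positive integers, and put
\begin{gather*}
\bar k=\lceil\log_{3/2}(2b)\rceil,\quad w=A^h,\quad r=6(6A)^{\bar k}2^h,\\
m=\lceil2^{13}r^2b\ln(2w)\rceil,\quad n=4m^3w^3 .
\end{gather*}
Suppose that $w\ge16r^2$ and $T\le M(h,\bar k)$. Then there are a directed graph $\Gamma$ on
$n$ nodes and a nonempty family $\Pi$ of paths, each with at most $r$ nodes, such that:
\begin{itemize}
\item[1)] each path in $\Pi$ is the only walk in $\Gamma$ from its first node to its last;
\item[2)] for every schedule with at most $b$ slots per node, at least a quarter of the paths
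in $\Pi$ do not fit in $[1,T]$.
\end{itemize}
\end{lem}

\begin{pf}
The nodes are the integer points of $[0,w)\times[0,2mw)\times[0,2m^2w)$. For integers
$0\le x<mw$, $0\le y<m^2w$ and $1\le c\le m$, consider the \emph{line} of direction $c$,
\[
\{(t,\,x+tc,\,y+tc^2):0\le t<w\}.
\]
Identify each line with the block $u=\{0,\dots,w-1\}$. On each line, draw
$g=\lfloor w/(16r^2)\rfloor$ copies of $\mathcal R(u,\bar k)$, all independently. The total
number of copies is
\[
H=m^4w^2g\ge\frac{mn}{128r^2}\ge64\,bn\ln(2w).
\]

Fix a schedule with at most $b\le\theta_{\bar k}$ slots per node. By Lemma~\ref{lem:line}, each
copy fails to fit with probability at least $1/2$. By Hoeffding's inequality, fewer than
$3H/8$ copies fail with probability at most $e^{-H/32}\le(2w)^{-2bn}$. There are at most
$(T+1)^{bn}\le(2w)^{bn}$ such schedules within $[1,T]$. So, with probability above $1/2$, at
least $3H/8$ copies fail for every schedule.

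By \eqref{eq:size} and symmetry, two copies on the same line meet with probability at most
$r^2/w$. Discard every copy that meets another on its line. The expected number discarded is
at most $H/16$, so at most $H/8$ are discarded with probability at least $1/2$.

Fix an outcome in which both events occur. Join the consecutive points of each remaining
copy by links. These links form $\Gamma$, the resulting paths form $\Pi$, and 2) holds.

For 1), consider a walk between the ends of a path of direction $c$. Its links have
displacements $t_i(1,c_i,c_i^2)$ with $t_i>0$, and these sum to $(\sum_it_i)(1,c,c^2)$. Hence
$\sum_it_i(c_i-c)^2=0$, so all $c_i$ equal $c$. The walk therefore stays on the line. The paths
on a line are disjoint, so the walk is the given path. \qed
\end{pf}

\begin{pf*}{PROOF of Theorem~\ref{thm:lower}.}
\emph{Parameters.} Put $\eta=\gamma/20$ and $A=2^{\lceil1/\eta\rceil}$. Choose
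$\delta\in(0,\eta]$ with $\delta\log_{3/2}(6A)<\eta$. Let $b=\lfloor N^{\delta}\rfloor$ and
$\nu=100b$, and let $h$ be the largest integer with $A^h\le N^{1/3-\gamma/2}$. For large $N$,
the quantities of Lemma~\ref{lem:gadget} satisfy
\[
4^h\le N^{\eta},\quad6(6A)^{\bar k}\le N^{\eta},\quad r\le N^{2\eta},\quad m\le N^{6\eta}.
\]
It follows that, for large $N$,
\begin{gather*}
w\ge16r^2,\qquad M(h,\bar k)\ge wN^{-2\eta}\ge T,\\
\nu n\le400N^{1+19\eta-3\gamma/2}\le N-2,\qquad\nu r+3\le N^{\gamma}.
\end{gather*}
Let $\Gamma$ and $\Pi$ be given by that lemma.

\emph{The instance.} The players are a source $o$, a hub $z$, the nodes of $\nu$ copies
$\Gamma_1,\dots,\Gamma_\nu$ of $\Gamma$, and enough others to make $N$. Independently for each
$j$, draw a uniform path $\pi_j\in\Pi$ in $\Gamma_j$, with first node $p_j$ and last node
$q_j$. Put $p_{\nu+1}=z$. Add the following links:
\begin{itemize}
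\item $o\to p_1$, and $q_j\to p_{j+1}$ for $1\le j\le\nu$;
\item from $z$ to every other player;
\item to $o$ from every other player.
\end{itemize}
Any player reaches any other through $o,\pi_1,\dots,\pi_\nu,z$. So the graph is strongly
connected and $D\le\nu r+3$.

Draw $\xi\in\{-1,1\}$ uniformly. Let $f_o=\frac12(x_o-\xi)^2$ and
$f_z=\frac12(x_z-x_o/2)^2$, and let $f_i=\frac12x_i^2$ for all other $i$.
Assumption~\ref{as:game} holds with the stated constants, and $x_z^*=\xi/2$. An error below
$1/2$ therefore requires $x_z(T)$ to have the sign of $\xi$.

Change the protocol so that a player sleeps forever after $b$ awake slots, and extend its
local rules arbitrarily to all histories. Executions with $E(T)\le b$ are unchanged through
slot $T$. It suffices to bound the probability that $x_z(T)$ has the correct sign under the
changed protocol. We fix its coins.

\emph{Exposure times.} For $1\le j\le\nu+1$, let
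$W_j=\{z\}\cup\Gamma_j\cup\dots\cup\Gamma_\nu$. The only link that enters $W_j$ from outside
ends at $p_j$. Let $e_j(p_j)$ be the first slot in which $p_j$ is awake. For any other
$v\in W_j$, let $e_j(v)$ be the first slot $\tau$ in which $v$ is awake and has an in-neighbor
$v'$ with $e_j(v')<\tau$. These times may be infinite.

Compare the real execution with the one in which $W_j$ is cut off from the other players.
We claim that the exposure times agree, and that each $v\in W_j$ wakes and sends identically
in both executions through slot $e_j(v)$. This follows by induction on the slot. If $v$ is
awake in a slot $\tau<e_j(v)$, then $v\ne p_j$, and all its in-neighbors have exposure times
of at least $\tau$. So it receives the same packets in slot $\tau$ in both executions. Note
that this argument also accounts for information conveyed by silence.

Put $\sigma_j=e_j(z)$. By the claim, $\sigma_j$ and the packets of $z$ through slot $\sigma_j$
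depend only on $\pi_j,\dots,\pi_\nu$. Moreover, induction on $e_j(v)$ gives
$e_{j+1}(v)\le e_j(v)$ for $v\in W_{j+1}$. Hence
$\sigma_{\nu+1}\le\sigma_\nu\le\dots\le\sigma_1$.

\emph{Reference schedules.} For $j\le\nu$, run the players of $\Gamma_j$ with $z$ as their
only outside in-neighbor. Let $z$ send its real packets through slot $\sigma_{j+1}$ and nothing
afterwards. Let $S_j$ be the resulting schedule of awake slots. It has at most $b$ slots per
node and depends only on $\pi_{j+1},\dots,\pi_\nu$.

Call $j$ \emph{blocked} if $\pi_j$ does not fit in $[1,T]$ under $S_j$, and let $B$ be the
number of blocked indices. Given $\pi_{j+1},\dots,\pi_\nu$, the index $j$ is blocked with
probability at least $1/4$, by Lemma~\ref{lem:gadget}. So $B$ stochastically dominates a
binomial variable with parameters $100b$ and $1/4$. Chebyshev's inequality gives
\begin{equation}\label{eq:blocked}
\Pr(B\le b)\le\frac{19b}{(24b)^2}<0.04 .
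\end{equation}

\emph{Each blocked index costs the hub a slot.} Suppose that $\sigma_j\le T$ and that $z$ sends
nothing in $(\sigma_{j+1},\sigma_j]$. Through slot $\sigma_j$, the hub then behaves as in the
reference execution. By the same induction as above, each $v\in\Gamma_j$ also does so through
slot $\min\{e_j(v),\sigma_j\}$. Thus $e_j(v)\in S_j(v)$ whenever $e_j(v)\le\sigma_j$.

Trace the exposure of $z$ backwards. This gives a path in $W_j$ from $p_j$ to $z$ along which
$e_j$ strictly increases. The path can leave $\Gamma_j$ only from $q_j$, so by
Lemma~\ref{lem:gadget} it begins with $\pi_j$. Hence $\pi_j$ fits under $S_j$, and $j$ is not
blocked.

If $\sigma_1\le T$, the hub is therefore awake in $(\sigma_{j+1},\sigma_j]$ for every blocked
$j$. These intervals are disjoint, so $B\le b$. By \eqref{eq:blocked},
$\Pr(\sigma_1\le T)<0.04$.

The event $\sigma_1>T$ does not depend on $\xi$. On this event, neither does the history of $z$
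through slot $T$. So the sign of $x_z(T)$ is correct with probability below $0.54$. Averaging
over the coins, some fixed choice of $\pi_1,\dots,\pi_\nu$ and $\xi$ has success probability
below $2/3$. \qed
\end{pf*}

\begin{rem}
On these instances, players that never sleep start from $\mathbf x^1=0$ and reach an error
below $1/2$ in $O(N^{\gamma})$ slots (Remark~\ref{rem:flood}). With $N^{\delta}$ awake slots,
the worst-case time exceeds $N^{1/3-\gamma}$. With $O(\log^5N)$ awake slots, time
$O(N\log^4N)$ suffices with high probability. By Remark~\ref{rem:bfs}, the tradeoff concerns
the transient in which the graph is still unknown, and not the asymptotic rate.
\end{rem}

\begin{rem}
A count of triggering events does not see this difficulty. If listening is free, the source
can announce $\xi$ and every player can relay it once. This solves the same instances in $D$
slots with one broadcast per player. Theorem~\ref{thm:lower} also applies to channels with
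collisions, since our receivers can simulate them. Theorem~\ref{thm:upper} needs
collision-free reception.
\end{rem}

\section{Conclusion and Future Work}\label{sec:concl}

We studied NE seeking on unknown strongly connected directed graphs, with a common clock and
no collisions, when both listening and transmitting cost energy. For strongly monotone,
Lipschitz games, a stochastic wake-up mechanism reduces the energy cost of the graph to an
additive $O(\log^5N)$ term with high probability. In the worst case, every protocol with such
low energy must accept a delay that is polynomially larger than the diameter. Both results
are asymptotic, and the constants in the mechanism are too large for it to help in small
networks.

The best exponent of the delay on graphs of small diameter remains open; our bounds place it
between $1/3$ and $1$. It also remains to lower the power of the logarithm, to remove the
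randomness, and to find a low-energy mechanism for channels with collisions.

\end{document}
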